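# Even Cycles and Forgetting: An Exact Graph Criterion, and No Bound from Disjoint Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming (ASP), atoms cannot always be forgotten while satisfying *strong persistence*. A single atom can be forgotten if it has no self-cycle. For a set of atoms, one would like to know which dependencies among them are equally harmless, and how many auxiliary atoms must remain otherwise.

In this paper, we answer both questions for propositional programs, in the worst case over all programs with a given signed dependency graph on the atoms to be forgotten. Forgetting is always possible exactly when this graph has no even cycle through negation, and the known single-atom operator can then be iterated in any order. In general, the number of auxiliary atoms needed is the logarithm, rounded up, of the largest number of answer sets that the graph allows. Our main result is that no function of the number of disjoint even cycles bounds this quantity. For every $N\ge2$, we construct a tight normal program of size $O(N^3)$ with at least $N$ answer sets in which any two even cycles meet. It follows that the number of fixed points of a Boolean network is not bounded by any function of the number of its disjoint positive cycles.

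## 1 Introduction

Answer set programs commonly contain atoms whose only purpose is to help define other atoms. *Forgetting* removes such atoms while keeping the meaning of the rest (see the survey by Gonçalves et al. 2023). The usual correctness requirement is *strong persistence* (Knorr and Alferes 2014): whatever rules over the remaining atoms are added, the answer sets must stay the same, apart from the forgotten atoms.

This requirement cannot always be met. Gonçalves et al. (2016) characterised the failures by a semantic criterion, $\Omega$. Berthold et al. (2019a) then gave a syntactic operator, $\mathsf f_{SP}$, that forgets one atom $q$ correctly whenever this is possible. They also located the obstacle in the text of the program: forgetting $q$ can fail only in the presence of a *self-cycle*, such as $q\leftarrow \mathit{not}\ \mathit{not}\ q$.

For a set $V$ of atoms, this suggests three questions.

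- Which dependencies among the atoms of $V$ guarantee that $V$ can be forgotten?
- Can $V$ then be forgotten by iterating $\mathsf f_{SP}$? In general, iterated and simultaneous forgetting differ (Gonçalves et al. 2017).
- If $V$ cannot be forgotten, how many auxiliary atoms does an equivalent program need?

In this paper, we study these questions in terms of the signed dependency graph on $V$, leaving the use of all other atoms unrestricted. The role of self-cycles is taken by *even cycles*. The graph guarantees forgetting exactly when it has no even cycle, and then $\mathsf f_{SP}$ can be iterated in any order (Thm. 1). For an arbitrary graph, the worst-case number of auxiliary atoms is $\lceil\log_2\varphi\rceil$, where $\varphi$ is the largest number of answer sets that the graph allows (Thm. 2).

An even cycle expresses one binary choice, and $k$ disjoint even cycles can force us to keep $k$ atoms. One would expect some converse: a program that needs very many auxiliary atoms should contain at least two separate choices. The same question has been raised for Boolean networks, namely whether the number of fixed points can be bounded in terms of the number of disjoint positive cycles (Aracena et al. 2017; Richard 2019).

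Our main result is that there is no such converse. We construct tight normal programs with arbitrarily many answer sets and no two disjoint even cycles (Thm. 3), which also answers the question on Boolean networks in the negative (Cor. 1). Consequently, programs without two disjoint even cycles can require arbitrarily many auxiliary atoms. In fact, *every* use of auxiliary atoms can be simulated by auxiliary atoms among which any two even cycles meet (Thm. 4).

Sec. 2 fixes notation and recalls the results we use. Sec. 3.1 relates forgetting to even cycles, Sec. 3.2 presents the construction, and Sec. 3.3 draws its consequences. Related work is discussed in Sec. 4, and Sec. 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

We fix a countably infinite set $\Sigma$ of atoms. A *program* is a finite set of rules $r$ of the form
$$H(r)\leftarrow B^{+}(r),\ \mathit{not}\ B^{-}(r),\ \mathit{not}\ \mathit{not}\ B^{--}(r),$$
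where the four components are finite sets of atoms and the head $H(r)$ is read as a disjunction. A program is *disjunction-free* if every head has at most one atom, and *normal* if, in addition, it has no double negation. The set of atoms in $P$ is $\Sigma(P)$.

For a finite set $Y$ of atoms, the *reduct* $P^Y$ consists of the rules $H(r)\leftarrow B^+(r)$ with $r\in P$, $B^-(r)\cap Y=\emptyset$ and $B^{--}(r)\subseteq Y$. A pair $\langle X,Y\rangle$ with $X\subseteq Y$ is an *HT-model* of $P$ if $Y\models P$ and $X\models P^Y$. We write $\mathcal{HT}(P)$ for the set of these pairs. The set $Y$ is an *answer set* if $\langle Y,Y\rangle$ is an HT-model and no $\langle X,Y\rangle$ with $X\subsetneq Y$ is. The set of answer sets is $\mathcal{AS}(P)$, and $\mathcal{AS}(P)_{\parallel V}=\{Y\setminus V: Y\in\mathcal{AS}(P)\}$.

An *instance* $\langle P,V\rangle$ consists of a program and a finite set of atoms. A program $Q$ over $\Sigma(P)\setminus V$ is a *result* of forgetting $V$ from $P$ if it satisfies strong persistence:

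**(SP)** $\mathcal{AS}(Q\cup R)=\mathcal{AS}(P\cup R)_{\parallel V}$ for all programs $R$ over $\Sigma\setminus V$.

If a result exists, then $V$ is *forgettable* from $P$.

Let $Y\subseteq\Sigma\setminus V$ be finite. A set $A\subseteq V$ is *relevant* at $Y$ if $\langle Y\cup A,Y\cup A\rangle\in\mathcal{HT}(P)$ and there is no $A'\subsetneq A$ with $\langle Y\cup A',Y\cup A\rangle\in\mathcal{HT}(P)$. Each relevant $A$ determines a *view* at $Y$,
$$\{X\setminus V:\langle X,Y\cup A\rangle\in\mathcal{HT}(P)\}.$$
Every view at $Y$ contains $Y$. The instance *satisfies* $\Omega$ if, at some $Y$, there are views but no least one under inclusion. The views at $Y$ arise from those at $Y\cap\Sigma(P)$ by extending their members with arbitrary subsets of $Y\setminus\Sigma(P)$. It therefore suffices to consider $Y\subseteq\Sigma(P)\setminus V$.

A *signed graph* is a finite directed graph whose arcs are labelled $+$, $-$ or $--$. Loops and parallel arcs with different labels are allowed. The *dependency graph* $G(P)$ has, for each $r\in P$ and $h\in H(r)$,

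- an arc from $b$ to $h$ labelled $t$, for each $b\in B^t(r)$ and $t\in\{+,-,--\}$;
- an arc from $h'$ to $h$ labelled $-$, for each $h'\in H(r)\setminus\{h\}$.

We write $G[U]$ for the subgraph induced by $U$. *Cycles* are directed and repeat no vertex, and *disjoint* means vertex-disjoint. A program is *tight* if no cycle of its dependency graph consists only of $+$ arcs.

We use three known facts.

**(F1)** $V$ is forgettable from $P$ iff $\langle P,V\rangle$ does not satisfy $\Omega$ (Gonçalves et al. 2016).

**(F2)** If $\langle P,\{q\}\rangle$ does not satisfy $\Omega$, then $\mathsf f_{SP}(P,q)$ is a result of forgetting $\{q\}$ from $P$ (Berthold et al. 2019a, Thm. 2).

**(F3)** Let $P$ be tight, with exactly one atom in each head. Then $M$ is an answer set iff $M$ is the set of heads of the rules whose bodies are true in $M$ (Erdem and Lifschitz 2003).

## 3 Even Cycles and Forgetting

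We first determine what a dependency graph says about forgetting. We then construct the programs announced in the introduction and apply them.

### 3.1 On Forgetting Sets of Atoms

We start from the standard failure of **(SP)**.

**Example 1.** Let $P=\{q\leftarrow\mathit{not}\ \mathit{not}\ q;\ a\leftarrow q;\ b\leftarrow\mathit{not}\ q\}$ and $V=\{q\}$. At $Y=\{a,b\}$, both $\{q\}$ and $\emptyset$ are relevant. Their views $\{\{a\},Y\}$ and $\{\{b\},Y\}$ are incomparable, so $V$ is not forgettable. The same happens for $V=\{p,q\}$ if the first rule is replaced by $q\leftarrow\mathit{not}\ p$ and $p\leftarrow\mathit{not}\ q$.

The next definition covers both ways of making a choice.

**Definition 1.** A cycle of a signed graph is *even* if it has an even number of arcs labelled $-$ and not all of its arcs are labelled $+$. For a signed graph $G$ with vertex set $V$,

- $\nu(G)$ is the largest number of pairwise disjoint even cycles;
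- $\tau(G)$ is the least number of vertices that meet all even cycles;
- $\varphi(G)$ is the largest number of answer sets of a program $T$ over $V$ with $G(T)\subseteq G$.

A program $P$ *conforms to* $G$ if $G(P)[V]\subseteq G$.

A conforming program may use atoms outside $V$ in any way. An even cycle of length one corresponds to a self-cycle.

**Theorem 1.** *For a signed graph $G$ with vertex set $V$, the following are equivalent.*

1. *$G$ has no even cycle.*
2. *$V$ is forgettable from every program that conforms to $G$.*
3. *For every program $P$ that conforms to $G$, applying $\mathsf f_{SP}$ to the atoms of $V$, in any order, yields a result of forgetting $V$ from $P$.*

Item 3 holds although the intermediate programs may have even cycles.

**Example 2.** Let $V=\{p,q,r,s,t\}$, and let $P$ consist of
$$p\leftarrow\mathit{not}\ q\qquad s\leftarrow p\qquad q\leftarrow s\qquad q\leftarrow a$$
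$$r\leftarrow\mathit{not}\ q\qquad t\leftarrow r\qquad q\leftarrow t\qquad b\leftarrow q.$$
This program is not stratified, but each of its two cycles has one negative arc, so Thm. 1 applies. Forgetting $q$ produces, among others, the rules $p\leftarrow\mathit{not}\ s,\mathit{not}\ t,\mathit{not}\ a$ and $r\leftarrow\mathit{not}\ s,\mathit{not}\ t,\mathit{not}\ a$. These create an even cycle through $p,s,r,t$. The four remaining steps are nevertheless correct.

If the $+$ arcs of $G$ form no cycle, then item 1 can be checked in polynomial time. One subdivides each arc not labelled $-$ and tests for a directed cycle of even length (Robertson et al. 1999; McCuaig 2004).

For each graph, a single program is the worst case for all subsets of $V$ at once.

**Proposition 1.** *For every signed graph $G$ with vertex set $V$, there is a disjunction-free program $P_G$ of size linear in $G$ that conforms to $G$ and has the following property: a set $U\subseteq V$ is forgettable from $P_G$ iff $G[U]$ has no even cycle.*

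Thus, all but $\tau(G)$ atoms of $V$ can be forgotten from any conforming program, and no better guarantee is possible. We may, however, also replace $V$ by entirely different auxiliary atoms.

**Definition 2.** Let $W=\Sigma(P)\setminus V$. An instance $\langle P',V'\rangle$ is a *re-encoding* of $\langle P,V\rangle$ if $V'\cap W=\emptyset$, $\Sigma(P')\subseteq W\cup V'$, and
$$\mathcal{AS}(P'\cup R)_{\parallel V'}=\mathcal{AS}(P\cup R)_{\parallel V}$$
for all programs $R$ over $\Sigma\setminus(V\cup V')$. The least $|V'|$ among all re-encodings is $\mathit{aux}(P,V)$.

In particular, $V$ is forgettable iff $\mathit{aux}(P,V)=0$. The size of $P'$ is not restricted.

**Theorem 2.** *Let $G$ be a signed graph with vertex set $V$. The maximum of $\mathit{aux}(P,V)$ over all programs $P$ that conform to $G$ is $\lceil\log_2\varphi(G)\rceil$. Moreover,*
$$\nu(G)\le\lceil\log_2\varphi(G)\rceil\le\tau(G).$$

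The three quantities vanish together. If all cycles of $G$ are even, then each is also bounded by a function of each other, because a directed graph with few disjoint cycles has a small set of vertices meeting all cycles (Reed et al. 1996). We now show that, in general, the middle quantity is unbounded already for $\nu(G)=1$.

### 3.2 Many Answer Sets without Disjoint Even Cycles

Fix $N\ge2$ and $I=\{1,\dots,N\}$. We want one answer set for each $i\in I$. An atom can then be described by a subset of $I$, which lists the answer sets that contain it. Conjunction, disjunction and negation become intersection, union and complement. To control the cycles, we keep the atoms in a line, combine only neighbours, and negate only at one end.

**Definition 3.** A *row* is a non-empty finite sequence of subsets of $I$. A *move* changes a row in one of the following ways:

- insert $\emptyset$ or $I$ at any position;
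- delete an entry;
- replace an entry by its intersection or its union with an adjacent entry;
- replace the *first* entry by its complement in $I$.

For an ordering $\pi=(p_1,\dots,p_N)$ of $I$, the *chain* of $\pi$ is the row
$$C(\pi)=(\{p_2,\dots,p_N\},\ \{p_3,\dots,p_N\},\ \dots,\ \{p_N\}).$$

No move exchanges two entries, so we cannot simply bring each entry to the front and complement it there. It is still possible to complement a whole chain.

**Proposition 2.** *There is a sequence of $O(N^3)$ moves that transforms $C(1,\dots,N)$ into its entrywise complement*
$$(\{1\},\ \{1,2\},\ \dots,\ \{1,\dots,N-1\}).$$

The key step reverses a prefix of $\pi$, by moving one element after another to the front of the ordering. An additional first entry records the set $J$ of elements that have not yet been moved. A sweep of intersections removes $J$ from the front part of the chain. A sweep of unions in the opposite direction restores all of $J$ except its first element.

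**Example 3.** Let $N=3$, and write $23$ for $\{2,3\}$. We start with $J=23$, followed by $C(1,2,3)=(23,3)$ and an empty entry.

| Operation | Resulting row |
|---|---|
| start | $(23,\ 23,\ 3,\ \emptyset)$ |
| complement the first entry and insert $I$ | $(1,\ 123,\ 23,\ 3,\ \emptyset)$ |
| intersect from the left, at positions 2 and 3 | $(1,\ 1,\ \emptyset,\ 3,\ \emptyset)$ |
| unite from the right, at positions 3 and 2 | $(1,\ 13,\ 3,\ 3,\ \emptyset)$ |
| complement the first entry, intersect it with the second, delete one copy of $3$ | $(3,\ 13,\ 3,\ \emptyset)$ |

We now have $J=3$, followed by $C(2,1,3)=(13,3)$ and an empty entry.

The program performs the moves of Prop. 2 and feeds the last row back, negated, into the first.

**Definition 4 (The program $T_N$).** Label the entries of $C(1,\dots,N)$ with distinct atoms $x_1,\dots,x_{N-1}$, and follow the moves of Prop. 2. An entry that is neither deleted nor replaced keeps its atom. An inserted or replacing entry receives a fresh atom $g$, defined by

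- no rule, if $\emptyset$ is inserted, and $g\leftarrow$, if $I$ is inserted;
- $g\leftarrow u,v$, for the intersection of the entries labelled $u$ and $v$;
- $g\leftarrow u$ and $g\leftarrow v$, for their union;
- $g\leftarrow\mathit{not}\ u$, for the complement of the entry labelled $u$.

Let $z_1,\dots,z_{N-1}$ label the last row. The program $T_N$ consists of the rules above and the *closing rules* $x_s\leftarrow\mathit{not}\ z_s$, for $1\le s<N$.

**Theorem 3.** *For every $N\ge2$, the program $T_N$ is tight and normal, has size $O(N^3)$, and has at least $N$ answer sets. Its dependency graph is planar, and any two of its even cycles share an atom.*

To see why even cycles meet, draw the successive rows around a cylinder, with all first positions on one rim. Each cycle goes around once and so uses exactly one closing rule. An even cycle needs a further negation, which is available only on that rim. Of two disjoint cycles, one separates the other from the rim.

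### 3.3 Consequences

A *Boolean network* is a map $f:\{0,1\}^n\to\{0,1\}^n$. Its *interaction graph* has a positive (negative) arc from $j$ to $i$ if raising the $j$-th argument raises (lowers) $f_i$ for some input. A cycle is *positive* if it has an even number of negative arcs.

**Corollary 1.** *For every $N\ge2$, there is a Boolean network with $O(N^3)$ components and at least $N$ fixed points whose interaction graph is planar, has in-degree at most two, and has no two disjoint positive cycles. Hence, no function of the maximum number of disjoint positive cycles bounds the number of fixed points.*

For forgetting, we obtain the following.

**Theorem 4.**

1. *For every $k\ge1$, there is an instance $\langle P,V\rangle$ with $\mathit{aux}(P,V)\ge k$ such that $P$ is tight and normal, has size $O(8^k)$, and has no two disjoint even cycles.*
2. *Every instance has a re-encoding $\langle P',V'\rangle$, possibly much larger, such that $G(P')[V']$ is planar and has no two disjoint even cycles.*

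The parameter $\nu$ therefore distinguishes only two levels of expressive power. Auxiliary atoms with $\nu=0$ can always be forgotten. Auxiliary atoms with $\nu=1$ can do everything that arbitrary auxiliary atoms can do.

## 4 Related Work

The closest work on forgetting is that of Berthold et al. (2019a). For $V=\{q\}$, item 1 of Thm. 1 is one of the three alternatives in their definition of $q$-forgettable programs. The other two use information that the graph on $V$ does not record. Gonçalves et al. (2021) show that one can always forget from stratified programs. Berthold (2022) gives syntactic operators for sets of atoms, and Saribatur and Woltran (2024) extend $\Omega$ to added rules over a restricted signature.

Forks (Aguado et al. 2019) and anonymous cycles (Berthold et al. 2019b) extend the language so that the choices made by forgotten atoms can be retained. The comparison of programs by minimal views, and the realisation of views with auxiliary atoms, go back to Eiter et al. (2005) and Aguado et al. (2019). Lemmas 2 and 4 in the appendix state these ideas in the form we need.

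It is well known that multiple answer sets of a normal program require an even cycle (You and Yuan 1994; Lin and Zhao 2004). Aracena (2008) proved the corresponding bound $2^\tau$ for Boolean networks, and Trinh et al. (2024) transfer results of this kind to logic programs. Lemma 3 adapts the familiar argument to relevant sets, disjunction and double negation. Aracena et al. (2017) study the relation between fixed points and disjoint cycles, mainly in monotone networks; see also the survey by Richard (2019). We are not aware of an earlier example with unboundedly many fixed points and boundedly many disjoint positive cycles.

For graphs alone, it is known that even directed cycles can meet pairwise without admitting a small set of vertices that meets them all (see Gorsky et al. 2024). The cylinder on which only cycles touching the rim can be even is borrowed from that setting. This does not by itself give many answer sets, since $2^\tau$ is only an upper bound. Moreover, apart from the rim and the closing rules, the cylinder is a planar monotone circuit, and such circuits cannot cross two arbitrary signals (McColl 1981). Prop. 2 supplies the missing step. It uses the elementary way of moving an element by two prefix reversals, familiar from pancake sorting (Gates and Papadimitriou 1979).

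## 5 Conclusions

Even cycles are exactly what prevents the dependency graph on a set of atoms from guaranteeing strongly persistent forgetting. In their absence, the single-atom operator $\mathsf f_{SP}$ suffices. In their presence, the worst-case number of auxiliary atoms is $\lceil\log_2\varphi(G)\rceil$, and it cannot be bounded by counting disjoint even cycles, even for tight normal programs with planar graphs.

Two questions remain open. We do not know whether $\varphi(G)$ must tend to infinity with $\tau(G)$. We also do not know whether, for fixed $\nu(G)$, it is bounded by a polynomial in the number $n$ of vertices. Our construction gives order $n^{1/3}$ for $\nu(G)=1$.

## Appendix A. Proofs

The proofs follow the order of the statements. They use Lemmas 1–5, which are proved independently at the end.

**Proof of Theorem 1.** Item 3 implies item 2. Item 2 implies item 1 by Prop. 1, whose proof does not use this theorem.

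Assume item 1. Let $P$ conform to $G$, and let $q_1,\dots,q_n$ enumerate $V$. Put $V_i=\{q_1,\dots,q_i\}$, $P_0=P$ and $P_i=\mathsf f_{SP}(P_{i-1},q_i)$. We show by induction that $P_i$ is a result of forgetting $V_i$ from $P$. This is trivial for $i=0$.

Let $i\ge1$. By Lemma 3, $\langle P,V_i\rangle$ has at most one relevant set at each $Y$. By (F1), there is a result $Q$ of forgetting $V_i$ from $P$. For all $R$ over $\Sigma\setminus V_i$, the induction hypothesis gives
$$\mathcal{AS}(P_{i-1}\cup R)_{\parallel\{q_i\}}=\mathcal{AS}(P\cup R)_{\parallel V_i}=\mathcal{AS}(Q\cup R).$$
By Lemma 2, $\langle P_{i-1},\{q_i\}\rangle$ and $\langle Q,\emptyset\rangle$ have the same minimal views at every $Y\subseteq\Sigma(P)\setminus V_i$. The latter instance has at most one view at $Y$, so the former does not satisfy $\Omega$. Now (F2) and the first equality show that $P_i$ is a result. ∎

**Proof of Proposition 1.** For an arc $e$ from $u$ to $v$, let $\ell_e$ be $u$, $\mathit{not}\ u$ or $\mathit{not}\ \mathit{not}\ u$, according to its label. With fresh atoms $s_e$, $a_v$ and $b_v$, let $P_G$ consist of the rule $v\leftarrow\ell_e,s_e$ for each such arc, together with
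$$a_v\leftarrow v\qquad b_v\leftarrow\mathit{not}\ v\qquad(v\in V).$$
This program conforms to $G$. If $G[U]$ has no even cycle, then $U$ is forgettable by Lemma 3 and (F1).

Let $K$ be an even cycle in $G[U]$. Let $T_K$ consist of the rules $v\leftarrow\ell_e$ for the arcs $e$ of $K$, where $v$ is the target of $e$. This program is tight. By (F3), its answer sets are the assignments to the vertices of $K$ that change value exactly along the arcs labelled $-$. There are two of them, $A_1$ and $A_2$, and they are complementary on $K$.

Consider $\langle P_G,U\rangle$ at $Y=\{s_e:e\in K\}\cup\{a_v,b_v:v\in V\}$. By Lemma 1, the relevant sets are $A_1$ and $A_2$. Fix a vertex $v$ of $K$, say with $v\in A_1\setminus A_2$.

- The set $Y\setminus\{b_v\}$ is in the view of $A_1$. It is not in the view of $A_2$, whose reduct contains $b_v\leftarrow$.
- The set $Y\setminus\{a_v\}$ is in the view of $A_2$. It is not in the view of $A_1$, whose reduct derives $A_1$, and hence $a_v$, from the atoms $s_e$ with $e\in K$.

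The two views are incomparable, so $U$ is not forgettable by (F1). ∎

**Proof of Theorem 2.** The empty program shows that $\varphi(G)\ge1$. Put $k=\lceil\log_2\varphi(G)\rceil$.

If $P$ conforms to $G$, then each program $P_Y$ of Lemma 1 satisfies $G(P_Y)\subseteq G$. So there are at most $\varphi(G)$ views at each $Y$. The program $\{c_j\leftarrow\mathit{not}\ \mathit{not}\ c_j:1\le j\le k\}$ over fresh atoms has $2^k$ answer sets, and Lemma 4 gives $\mathit{aux}(P,V)\le k$. Applying Lemma 5 to a program that attains $\varphi(G)$ gives a conforming program with $\mathit{aux}\ge k$.

For $\nu(G)$ disjoint even cycles $K$, the union of the programs $T_K$ from the previous proof has $2^{\nu(G)}$ answer sets. Thus $\varphi(G)\ge2^{\nu(G)}$.

Finally, let $T$ be a program over $V$ with $G(T)\subseteq G$. By Lemma 3 with $Y=\emptyset$, two distinct answer sets of $T$ differ on every vertex of some even cycle. They therefore differ on any set that meets all even cycles. Thus $\varphi(G)\le2^{\tau(G)}$. ∎

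**Proof of Proposition 2.** For $\pi=(p_1,\dots,p_N)$ and $1\le k\le N$, let
$$\pi^{(k)}=(p_k,\dots,p_1,p_{k+1},\dots,p_N).$$

*Claim.* For any, possibly empty, sequence $\sigma$ of sets, $O(N^2)$ moves transform the row $C(\pi),\sigma$ into $C(\pi^{(k)}),\sigma$.

For $0\le j\le N$, put $U_j=\{p_1,\dots,p_j\}$ and $J_j=I\setminus U_j$, and define
$$\rho_j=(J_j;\ \ U_{j-1}\cup J_j,\dots,U_0\cup J_j;\ \ J_{j+1},\dots,J_N).$$
The semicolons only mark three blocks. The middle block is empty for $j=0$, and the last block is empty for $j=N$. The row $\rho_0$ is obtained from $C(\pi)$ by inserting $I$ in front and $\emptyset$ at the end. For $k\ge1$, deleting the first and the last entry of $\rho_k$ leaves $C(\pi^{(k)})$.

It remains to pass from $\rho_j$ to $\rho_{j+1}$, for $0\le j<N$, in $O(N)$ moves that do not touch $\sigma$.

1. Complement the first entry, and insert $I=U_j\cup J_j$ after it:
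$$(U_j;\ \ U_j\cup J_j,\dots,U_0\cup J_j;\ \ J_{j+1},\dots,J_N).$$
2. From left to right, intersect each entry of the middle block with its left neighbour. Since $U_j\supseteq\dots\supseteq U_0$ and these sets are disjoint from $J_j$, we get
$$(U_j;\ \ U_j,\dots,U_0;\ \ J_{j+1},\dots,J_N).$$
3. From right to left, unite each entry of the middle block with its right neighbour:
$$(U_j;\ \ U_j\cup J_{j+1},\dots,U_0\cup J_{j+1};\ \ J_{j+1},\dots,J_N).$$
4. Complement the first entry, and then intersect it with its right neighbour. It becomes $J_j\cap(U_j\cup J_{j+1})=J_{j+1}$. Delete the first entry of the last block.

The row is now $\rho_{j+1}$, which proves the claim.

Start from $C(1,\dots,N)$ with $\sigma$ empty, and repeat the following for $i=N-1,\dots,1$. Use the claim once to move $i$ to the front of the current ordering, and once more to reverse the entire ordering. The chain now ends in $\{i\}$. Insert $\emptyset$ directly after the chain and unite it with its left neighbour. This adds $\{i\}$ at the front of $\sigma$.

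At the end, $\sigma=(\{1\},\{2\},\dots,\{N-1\})$. Delete the chain. Then, from left to right, unite each entry except the first with its left neighbour. This gives the required row. We used the claim $2(N-1)$ times and $O(N)$ further moves. ∎

**Proof of Theorem 3.** The program is normal and has size $O(N^3)$ by construction. Except in the closing rules, every atom depends only on atoms created before it. Hence every cycle uses a closing rule, and $T_N$ is tight.

*Answer sets.* Let $S(a)\subseteq I$ be the entry labelled by the atom $a$, and put $M_i=\{a:i\in S(a)\}$ for $i\in I$. An atom $g$ created by a move is in $M_i$ iff one of its rules has a body that is true in $M_i$, because its rules express that move. The same holds for $x_s$, since $S(x_s)=I\setminus S(z_s)$ by Prop. 2. By (F3), $M_i$ is an answer set. As $x_s\in M_i$ iff $s<i$, the sets $M_1,\dots,M_N$ are distinct.

*A layered graph.* Number the successive rows $0,\dots,m$. Let $L$ have a node $(t,s)$ for each position $s$ of each row $t$, and three kinds of links:

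- an *identity link* from each entry of row $t-1$ that move $t$ neither deletes nor replaces to its position in row $t$;
- an *operand link* from each operand of an intersection, union or complement in row $t-1$ to the new entry in row $t$;
- a *closing link* from $(m,s)$ to $(0,s)$, for $1\le s<N$.

Links between the same two rows do not cross:

> (∗) If two such links start at positions $s<s'$ and end at positions $d$ and $d'$, respectively, then $d\le d'$.

For insertions, deletions, complements and closing links, the order of positions is strictly preserved. For an intersection or union, every position is linked to the same position, and there is one further link between adjacent positions. So (∗) holds in all cases.

The nodes labelled by one atom form a path of identity links, and every other link into this path enters its first node. Contracting these paths gives $G(T_N)$, up to isolated vertices. By (∗), $L$ can be drawn on a cylinder without crossings. Hence $L$ and $G(T_N)$ are planar.

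*Even cycles.* Each cycle of $G(T_N)$ lifts to a cycle of $L$: at each atom, follow its identity links up to the node at which the next arc leaves. Disjoint cycles have disjoint lifts.

Take two disjoint cycles of $G(T_N)$, and let $D_t$ be the set of positions that their lifts use in row $t$. The links of the lifts define bijections
$$D_0\to D_1\to\dots\to D_m\to D_0.$$
By (∗), each bijection preserves order, so it maps the $j$-th smallest position to the $j$-th smallest position. For every $j$, these positions therefore form a cycle that meets each row once. Since there are exactly two lifts, one uses the smaller position in every row, and the other uses the larger.

The latter lift contains exactly one closing link. It never visits position 1, so it contains no operand link of a complement. The corresponding cycle of $G(T_N)$ thus has exactly one arc labelled $-$, and is not even. ∎

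**Proof of Corollary 1.** Take one component for each atom of $T_N$, and let its function be the disjunction of the bodies of that atom's rules. Each function is a constant, a negation, or a conjunction or disjunction of two distinct variables. The interaction graph is therefore $G(T_N)$, and $M_1,\dots,M_N$ are fixed points. Every cycle has a negative arc, so the positive cycles are exactly the even cycles. The claim follows from Thm. 3. ∎

**Proof of Theorem 4.** For item 1, apply Lemma 5 to $T_N$ with $N=2^k$ and $V=\Sigma(T_N)$. The added atoms occur in no body, so they create no cycles.

For item 2, an instance $\langle P,V\rangle$ has at most $2^{|V|}$ views at each $Y$. Apply Lemma 4 to a copy of $T_N$ over fresh atoms, with $N=\max(2,2^{|V|})$. ∎

**Lemma 1.** *Let $\langle P,V\rangle$ be an instance and $Y\subseteq\Sigma\setminus V$ finite. Obtain $P_Y$ from $P$ in two steps. First, delete each rule that has a head atom in $Y$, or a body literal over $\Sigma\setminus V$ that is false in $Y$. Then, delete all remaining head atoms and body literals over $\Sigma\setminus V$. The sets relevant at $Y$ are exactly the answer sets of $P_Y$.*

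*Proof.* Let $A'\subseteq A\subseteq V$. The atoms outside $V$ have the same value in both components of $\langle Y\cup A',Y\cup A\rangle$, and $P_Y$ is obtained by substituting these values. So this pair is an HT-model of $P$ iff $\langle A',A\rangle$ is one of $P_Y$. ∎

**Lemma 2.** *Let $\langle P,V\rangle$ and $\langle P',V'\rangle$ be instances, and let $Y$ be a finite set of atoms disjoint from $V$.*

1. *For $R$ over $\Sigma\setminus V$, we have $Y\in\mathcal{AS}(P\cup R)_{\parallel V}$ iff $Y\models R$ and some view at $Y$ has no member other than $Y$ that satisfies $R^Y$.*
2. *If $Y$ is also disjoint from $V'$ and $\mathcal{AS}(P\cup R)_{\parallel V}=\mathcal{AS}(P'\cup R)_{\parallel V'}$ for all $R$ over $Y$, then the two instances have the same minimal views at $Y$.*

*Proof.* For $A\subseteq V$, the set $Y\cup A$ is an answer set of $P\cup R$ iff $Y\models R$, $Y\cup A\models P$, and there is no pair $(X,A')\ne(Y,A)$ with
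$$X\subseteq Y,\qquad A'\subseteq A,\qquad X\cup A'\models P^{Y\cup A},\qquad X\models R^Y.$$
Given the first two conditions, excluding the pairs with $X=Y$ says that $A$ is relevant. Excluding those with $X\ne Y$ is the stated condition on its view. This proves item 1.

For item 2, let $\mathcal S$ be a view of $\langle P,V\rangle$ at $Y$, and put
$$R=\{(Y\setminus X)\leftarrow X\ :\ X\in\mathcal S,\ X\ne Y\}.$$
The rule for $X$ is violated by exactly one subset of $Y$, namely $X$. So the subsets of $Y$ that violate $R=R^Y$ are the members of $\mathcal S\setminus\{Y\}$. By item 1, $Y\in\mathcal{AS}(P\cup R)_{\parallel V}$. By the hypothesis and item 1 again, $\langle P',V'\rangle$ has a view contained in $\mathcal S$. The same holds with the instances exchanged, so their minimal views coincide. ∎

**Lemma 3.** *If distinct sets $A$ and $B$ are relevant at $Y$ for $\langle P,V\rangle$, then $G(P)$ has an even cycle within $(A\setminus B)\cup(B\setminus A)$.*

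*Proof.* Let $\emptyset\ne D\subseteq A\setminus B$. Since $A$ is relevant, $Y\cup(A\setminus D)$ violates $P^{Y\cup A}$. Hence there is a rule $r$ whose body is true in $Y\cup A$ and that satisfies
$$B^+(r)\cap D=\emptyset,\qquad H(r)\cap(Y\cup A)\subseteq D.$$
As $Y\cup A\models r$, we can choose $d\in H(r)\cap D$.

The set $Y\cup B$ also satisfies $r$. If it contains a head atom of $r$, then that atom is not in $D$, so it lies in $B\setminus A$. Otherwise, some body literal of $r$ is false in $Y\cup B$. In either case, $d$ has an incoming arc of one of these kinds:

- a $+$ arc from $(A\setminus B)\setminus D$;
- a $--$ arc from $A\setminus B$;
- a $-$ arc from $B\setminus A$.

Start with $D=A\setminus B$, assign such an arc to $d$, remove $d$ from $D$, and repeat. Every atom of $A\setminus B$ receives an incoming arc, and each assigned $+$ arc comes from an atom removed earlier. Do the same with $A$ and $B$ exchanged.

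Following assigned arcs backwards, we find a cycle. Exactly its $-$ arcs pass between $A\setminus B$ and $B\setminus A$, so their number is even. The order of removal shows that not all its arcs are labelled $+$. ∎

**Lemma 4.** *Let $W=\Sigma(P)\setminus V$, and let $T$ be a program over a finite set $V'$ disjoint from $W$, with $n\ge1$ answer sets. If $\langle P,V\rangle$ has at most $n$ views at each $Y\subseteq W$, then it has a re-encoding $\langle P',V'\rangle$ such that $G(P')[V']$ has the same arcs as $G(T)$.*

*Proof.* Let $M_1,\dots,M_n$ be the answer sets of $T$. For $Y\subseteq W$, let $\gamma_{Y,i}$ be the body
$$\mathit{not}\ \mathit{not}\ (Y\cup M_i),\quad\mathit{not}\ \big((W\cup V')\setminus(Y\cup M_i)\big).$$
Obtain $P'$ from $T$ by adding the following rules for each $Y\subseteq W$.

- If there is no view at $Y$, add $\leftarrow\gamma_{Y,i}$ for every $i$.
- Otherwise, list all views at $Y$ as $\mathcal S_1,\dots,\mathcal S_n$, with repetitions if necessary. For every $i$ and every $X\subseteq Y$ with $X\notin\mathcal S_i$, add $(Y\setminus X)\leftarrow X,\gamma_{Y,i}$.

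No added rule has a head atom in $V'$, so the claim about the graph holds. The heads in the second case are non-empty, since $Y\in\mathcal S_i$.

Apply Lemma 1 to $\langle P',V'\rangle$ at $Y$. In the first case, the constraints exclude all answer sets of $T$, and no set is relevant. In the second case, $P'_Y=T$, and the relevant sets are $M_1,\dots,M_n$. The reduct of $P'$ for $Y\cup M_i$ then consists of $T^{M_i}$ and the rules $(Y\setminus X)\leftarrow X$ with $X\notin\mathcal S_i$. So the view of $M_i$ is $\mathcal S_i$.

The two instances thus have the same views at every $Y\subseteq W$, and hence at every finite $Y$ disjoint from $V\cup V'$. Item 1 of Lemma 2 completes the proof. ∎

**Lemma 5.** *Let $T$ be a program over $V$ with $n\ge1$ answer sets. With fresh atoms $a_v$ and $b_v$, let*
$$P=T\cup\{a_v\leftarrow v;\ \ b_v\leftarrow\mathit{not}\ v\ :\ v\in V\}.$$
*Then $\mathit{aux}(P,V)\ge\lceil\log_2n\rceil$.*

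*Proof.* Let $Y=\{a_v,b_v:v\in V\}$. By Lemma 1, the sets relevant at $Y$ are the answer sets $A$ of $T$. No proper subset of $A$ satisfies $T^A$. Hence the view of $A$ consists of the subsets of $Y$ that contain
$$\{a_v:v\in A\}\cup\{b_v:v\in V\setminus A\}.$$
These $n$ sets are distinct and have the same size, so the views are pairwise incomparable. By Lemma 2, any re-encoding $\langle P',V'\rangle$ has $n$ minimal views at $Y$. It has at most $2^{|V'|}$ views there, so $|V'|\ge\log_2n$. ∎
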